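# Hybrid multi-observer for the state estimation error: the exact long-run regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-observer runs several observers in parallel and ranks them through their output errors, whereas the quantity of interest is the state error. We determine exactly what is lost, in the long run, by not measuring the state. We consider known nonlinear plants that evolve in a compact set, are affine in their bounded inputs and disturbances, and are measured in white Gaussian noise of known, possibly zero, intensity. Inputs and disturbances are arbitrary but do not depend on this noise. The $N$ observers are arbitrary bounded causal maps. Let $\rho$ be the long-run root-mean-square radius of the sets of trajectories that share their input and their output before the white noise is added. We construct a hybrid multi-observer whose expected integrated squared state error, on any interval of length $T$, exceeds that of each observer by at most $(\rho^2+\varepsilon)T+C_\varepsilon\log N$. For suitable banks, no estimator can guarantee less than $(1-1/N)\rho^2T$. Hence the best observer of every bank can be matched asymptotically if and only if indistinguishable trajectories converge to each other in the mean, whatever the noise intensity. For single-output plants in observability normal form of order $n$, we also give an explicit design with regret of the optimal order $T^{1-1/n}(\log N)^{1/n}$.

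## I. Introduction

Convergent observers can be designed for many classes of nonlinear systems [2]. Tuning them is much less understood, because the best gain depends on disturbances that are unknown at the design stage. A classical remedy is to run several observers, called *modes*, and to let a supervisor choose among them [3], [4].

Petri, Postoyan, Astolfi, Nešić and Andrieu [1] developed this idea for general nonlinear plants. Their hybrid multi-observer accepts modes with arbitrary gains, preserves the input-to-state stability of a nominal observer, and improves a cost built from the output error. They leave open whether guarantees can be given for a cost that involves the *state* error [1, Sections VII and IX]. The two kinds of cost can rank the modes in opposite ways, see Section VIII.

Related work in online learning mostly concerns output prediction, see e.g. [5], [6]. For linear systems with an unknown model, sublinear regret in the state error is impossible in general without more informative measurements [7]. The closest positive results come from compound decision theory [8] and universal filtering [9], [10], where an unbiased estimate of the unobserved loss is passed to a prediction algorithm. There, the signal to be estimated is itself the input of the noisy channel. In a dynamical system, the state depends nonlinearly on the past and the future of that signal, and need not be determined by it. Learning with such ambiguous feedback is studied for finite games in [11].

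In this context, we answer the question of [1] for nonlinear plants that evolve in a compact set and are affine in their inputs and disturbances, these signals being independent of the random measurement noise. The answer is a number $\rho$ that depends only on the deterministic part of the plant.

- The worst-case excess state error per unit time, relative to the best mode, equals $\rho^2$ for large banks and long horizons (Theorems 1 and 2). White noise of known intensity does not change this value.
- The excess vanishes if and only if the plant satisfies a mean-square analogue of strong detectability [13]. In that case a single estimator asymptotically matches the optimal nonlinear filter for every stationary law of the trajectory (Corollary 1).
- The same value holds for bounded moving-average noise of any known law, when the modes are Lipschitz (Theorem 3).
- In observability normal form, we find the optimal order of the regret and attain it explicitly (Theorem 4). In general, no polynomial rate is possible (Proposition 2).

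The main obstacle is that a mode is correlated with the noise in the data that must be used to evaluate it, and nothing is assumed about its stability or continuity. We therefore evaluate a *twin* of each mode. The twin is periodically reset to the mode, has almost the same conditional law, and is independent of a validation signal.

Several tools are borrowed. The number $\rho$ is a long-run radius of information in the sense of [12]. The splitting of Gaussian noise appears in [14], [15]. Unbiased polynomial estimates and moment-matching lower bounds come from [16], [17]. The weight updates follow [18], [19], with a second-order correction in the spirit of [20] in Section VII.

**Notation and Preliminaries.** The Euclidean norm and the induced matrix norm are denoted $|\cdot|$. The norm and inner product of $L^2(I)$ are $\|\cdot\|_I$ and $\langle\cdot,\cdot\rangle$, and we omit $I$ when it is clear. The classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ are as in [1]. Signals on an interval of length $\tau$ are identified with their translates on $[0,\tau]$. A *polynomial* in such signals is a polynomial in finitely many of their coefficients in the trigonometric orthonormal basis $(\phi_l)$.

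## II. Problem statement

The plant is
$$\dot x=f(x,u,v),\qquad z=h(x,w),\qquad dy=z\,dt+\sigma\,dB,\quad y(0)=0. \tag{1}$$
The state is $x\in\mathbb R^n$. The input $u\in\mathcal U$ is measured, while the disturbance $v\in\mathcal V$ and the measurement error $w\in\mathcal W$ are not. The process $B$ is a standard Brownian motion and $\sigma\ge0$ is known. For $\sigma=0$, the signal $z$ is measured, which is the deterministic model of [1].

A *trajectory* is a triple $(x,u,z)$ that satisfies (1) for some measurable $v,w$ and whose state stays in a given set $\mathcal X$. We write $\mathcal T_T$ for the set of trajectories on $[0,T]$. The trajectory is arbitrary but does not depend on $B$, so feedback from the noisy output is not covered when $\sigma>0$.

**Assumption 1.** The set $\mathcal X$ is compact and lies in the closed ball $\mathcal B$ of radius $R$ centered at the origin. The sets $\mathcal U,\mathcal V,\mathcal W$ are compact and convex, with $0\in\mathcal W$. The maps $f,h$ are continuous for $x\in\mathcal B$, $f$ is affine in $(u,v)$, and $h$ is affine in $w$. There is at least one trajectory on $[0,\infty)$.

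Assumption 1 holds throughout, and $H$ denotes the maximum of $|h|$ on $\mathcal B\times\mathcal W$. The set $\mathcal T_T$ is compact and metrizable for uniform convergence of $x$ and weak $L^2$ convergence of $(u,z)$. Indeed, the states are uniformly Lipschitz, the signals $(u,v,w)$ form a weakly compact set, and affinity allows passage to the limit in (1).

A *mode* is any measurable causal map that produces $m_k(t)\in\mathcal B$ from $u$ and $y$ on $[0,t]$. Any observer gives a mode after projection of its estimate onto $\mathcal B$, and projection does not increase the error. An *estimator* $\hat x$ is a measurable causal map that may also use independent random variables. For $N\ge2$, the minimax regret is
$$\mathcal R_T(N):=\sup_{m_1,\dots,m_N}\ \inf_{\hat x}\ \sup_{\mathcal T_T}\Big(\mathbb E\|x-\hat x\|^2_{[0,T]}-\min_k\mathbb E\|x-m_k\|^2_{[0,T]}\Big). \tag{2}$$
The estimator in (2) knows the plant and the modes, and need not be a combination of the modes.

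Let $\mathcal A_T(u,z):=\{x:(x,u,z)\in\mathcal T_T\}$. The *ambiguity radius* $\rho\geq 0$ is defined by
$$r_T:=\sup_{(u,z)}\ \inf_{c\in L^2}\ \sup_{x\in\mathcal A_T(u,z)}\|x-c\|^2,\qquad \rho^2:=\lim_{T\to\infty}\frac{r_T}{T}=\inf_{T>0}\frac{r_T}{T}, \tag{3}$$
where the first supremum is over the pairs with $\mathcal A_T(u,z)\neq\emptyset$. We have $r_T\le R^2T$, and concatenating centers gives $r_{T+S}\le r_T+r_S$. Fekete's lemma therefore justifies the last equality. Note that $\rho$ does not involve $\sigma$, and that the center $c$ may depend on the future of $(u,z)$.

## III. Hybrid estimation scheme

The scheme operates on the windows $I_j:=[j\tau,(j+1)\tau)$, $j\ge0$. In addition to the modes, which are never reset, it contains:

- one *twin* of each mode;
- a *state proxy*, computed at the end of each window;
- $N$ *monitoring variables*, which compare the twins with the proxy;
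- a *selection criterion*, which updates a probability vector $p_j=(p_{j,1},\dots,p_{j,N})$.

### A. Twins and reset rule

Suppose $\sigma>0$. Take $a\in(0,1)$, set $b:=\sqrt{1-a^2}$, and generate a Brownian motion $B'$ independent of $B$. Define
$$d\tilde y:=a\,dy+\sigma b\,dB'=az\,dt+\sigma\,d\tilde B,\qquad dy^\circ:=dy-\frac{\sigma a}{b}\,dB'=z\,dt+\frac\sigma b\,dB^\circ, \tag{4}$$
where $\tilde B:=aB+bB'$ and $B^\circ:=bB-aB'$ are *independent* standard Brownian motions.

On $I_j$, the twin $\tilde m_k$ is the response of mode $k$ to the path that equals $y$ up to time $j\tau$ and has increments $d\tilde y$ afterwards. For a mode in state-space form, the twin is a copy that is reset to the state of the mode at time $j\tau$. When $\sigma=0$, we take $\tilde y=y^\circ=y$.

### B. State proxy

**Lemma 1.** *For any $r>r_\tau$, there exist continuous functions $c_1,\dots,c_M:[0,\tau]\to\mathcal B$ and polynomials $P_1,\dots,P_M$ such that*
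$$\Big\|x-\sum_iP_i(u,z)\,c_i\Big\|^2<r\qquad\text{for all }(x,u,z)\in\mathcal T_\tau. \tag{5}$$

**Proof:** Let $\mathcal D$ be the projection of $\mathcal T_\tau$ on the variables $(u,z)$. For $q\in\mathcal D$, choose $c_q$ with $\sup_{x\in\mathcal A_\tau(q)}\|x-c_q\|^2<r$. By density and pointwise projection, we may take $c_q$ continuous with values in $\mathcal B$.

Let $O_q$ be the set of $q'\in\mathcal D$ such that $\|x-c_q\|^2<r$ for all $x\in\mathcal A_\tau(q')$. It contains $q$, and it is open because its complement is the projection of a compact set. Take a finite subcover, with centers $c_i$, and a continuous partition of unity $(\chi_i)$ subordinate to it. By convexity, $\|x-\sum_i\chi_i(u,z)c_i\|^2<r$ on $\mathcal T_\tau$, with a uniform margin by compactness.

The Fourier coefficients are continuous on $\mathcal D$ and separate its points. By the Stone–Weierstrass theorem, the $\chi_i$ can be replaced by polynomials. ∎

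**Lemma 2.** *Let $Z$ be a random vector with finite moments of all orders. For each polynomial $P$, there is a polynomial $\hat P$ such that $\mathbb E\hat P(\zeta+Z)=P(\zeta)$ for all $\zeta$.*

**Proof:** On the polynomials of degree at most $\deg P$, the linear map $Q\mapsto\mathbb EQ(\cdot+Z)$ is the identity plus a map that lowers the degree. It is therefore invertible. ∎

The integrals $\int_{I_j}\phi_l^\top dy^\circ$ are the coefficients of $z$ plus Gaussian variables of known law. Let $\hat P_i$ be given by Lemma 2, and evaluate it at these integrals and at the coefficients of $u$. The state proxy is $\hat c_j:=\sum_i\hat P_i\,c_i$. Its only source of randomness is the increments of $B^\circ$ on $I_j$, and
$$\bar c_j:=\mathbb E\hat c_j\quad\text{satisfies}\quad\|x-\bar c_j\|^2_{I_j}<r. \tag{6}$$

### C. Monitoring variables

With $\tilde x:=\sum_kp_{j,k}\tilde m_k$ on $I_j$, the monitoring variables are
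$$\eta_{j,k}:=2\langle\tilde m_k,\ \tilde x-\hat c_j\rangle. \tag{7}$$
They satisfy $|\eta_{j,k}|\le G_j:=2R\sqrt\tau\,(R\sqrt\tau+\|\hat c_j\|)$. The coefficients of $u$ and $z$ are bounded, so $\mathbb EG_j^2\le\Gamma$ for a constant $\Gamma$ independent of $j$, the trajectory and the modes.

### D. Selection criterion

The state estimate is
$$\hat x(t):=\sum_kp_{j,k}\,m_k(t),\qquad t\in I_j. \tag{8}$$
We set $p_{0,k}:=1/N$ and, for a parameter $\lambda\in(0,1/2]$,
$$p_{j+1,k}:=(1-\lambda^2)\frac{p_{j,k}e^{-\lambda\eta_{j,k}}}{\sum_lp_{j,l}e^{-\lambda\eta_{j,l}}}+\frac{\lambda^2}{N}. \tag{9}$$
The estimate is causal, since $p_j$ uses only the data available at time $j\tau$.

### E. Hybrid model

Computing (7) requires finitely many integrators: those for the coefficients of $u$ and $y^\circ$, and those for $\langle\tilde m_k,\tilde x\rangle$ and $\langle\tilde m_k,c_i\rangle$. When a timer reaches $\tau$, the weights are updated and the integrators and twins are reset. If the modes are finite-dimensional, the scheme is thus a finite-dimensional hybrid system with dwell-time $\tau$.

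## IV. Design guidelines

Given $\varepsilon>0$, the parameters are chosen in the following order.

1. Select $\tau$ such that $r_\tau<r:=(\rho^2+\varepsilon/2)\tau$.
2. Select the $c_i$ and $P_i$ from Lemma 1.
3. If $\sigma>0$, select $a$ such that $4R^2H\sqrt\tau\,(1-a)/\sigma\le\varepsilon/4$. This determines the $\hat P_i$ and $\Gamma$.
4. Select $\lambda\in(0,1/2]$ such that $\lambda(2+\Gamma/2)\le\varepsilon\tau/4$.

None of these choices depends on the modes or on their number. Step 2 is an existence statement, and the polynomials may have high degree. Section VII gives an explicit alternative for plants in normal form.

## V. Stability guarantees

Since (8) is a convex combination, any error bound shared by all modes also holds for $\hat x$. As in [1], it may be that only the nominal mode $m_1$ is known to be stable. We then add the safeguard
$$de_y=-e_y\,dt+dy-h(m_1,0)\,dt,\quad e_y(0)=0,\qquad \hat x^s:=\begin{cases}\hat x&\text{if }|\hat x-m_1|\le\kappa|e_y|,\\ m_1&\text{otherwise,}\end{cases} \tag{10}$$
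with $\kappa>0$. Let $e_1:=x-m_1$.

**Proposition 1.** *(i) Suppose that $h$ is Lipschitz and that, whenever $dy=z\,dt$,*
$$|e_1(t)|\le\beta(|e_1(0)|,t)+\gamma(\|v\|_\infty+\|w\|_\infty)$$
*for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$. Then $|x(t)-\hat x^s(t)|$ satisfies a bound of the same form whenever $dy=z\,dt$, regardless of the value of $\sigma$ used in the design.*

*(ii) If $\sigma>0$, there is a constant $C'$, depending only on $R,H,\sigma$, such that*
$$\mathbb E|x(t)-\hat x^s(t)|^2\le\mathbb E|x(t)-\hat x(t)|^2+C'\kappa^{-1/2}\qquad\text{for all }t\ge1.$$

**Proof:** (i) We have $|x-\hat x^s|\le|e_1|+\kappa|e_y|$. If $K$ is a Lipschitz constant of $h$, then $|e_y(t)|\le K\int_0^te^{-(t-s)}(|e_1(s)|+|w(s)|)\,ds$. Splitting the integral at $t/2$ bounds the contribution of $\beta$ by $K\big(e^{-t/2}\beta(|e_1(0)|,0)+\beta(|e_1(0)|,t/2)\big)$, which is of class $\mathcal{KL}$.

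(ii) The two estimates agree outside the event $E:=\{|e_y(t)|<2R/\kappa\}$. On $[t-1,t]$, the process $\sigma^{-1}\big(y-\int h(m_1,0)\big)$ is a Brownian motion with an adapted drift bounded by $2H/\sigma$. Let $\mathbb Q$ be the measure that removes this drift by Girsanov's theorem. Under $\mathbb Q$, given the past at time $t-1$, the vector $e_y(t)$ is Gaussian with covariance $\frac{\sigma^2}{2}(1-e^{-2})I$. Hence $\mathbb Q(E)\le 4R/(\sigma\kappa)$. The Cauchy–Schwarz inequality gives $\mathbb P(E)\le e^{2H^2/\sigma^2}\mathbb Q(E)^{1/2}$, and the squared error on $E$ is at most $4R^2$. ∎

For $\sigma>0$, input-to-state stability can thus be retained at an arbitrarily small cost in performance, although the stability gains grow with $\kappa$.

## VI. Performance guarantees

### A. Upper bound

The first theorem compares the state error of the scheme with that of every mode, on every time interval.

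**Theorem 1.** *Suppose Assumption 1 holds. Let $\sigma\ge0$ and $\varepsilon>0$, and design (4)–(9) as in Section IV. There is a constant $C_\varepsilon$, depending only on the plant, $\sigma$ and $\varepsilon$, with the following property. For any $N\ge2$ modes, any $0\le s\le t$, any trajectory on $[0,t]$ and any $k$,*
$$\mathbb E\|x-\hat x\|^2_{[s,t]}\le\mathbb E\|x-m_k\|^2_{[s,t]}+(\rho^2+\varepsilon)(t-s)+C_\varepsilon\log N. \tag{11}$$

**Proof:** Fix the trajectory and $k$. Let $\mathcal F_j$ be generated by $B$ and $B'$ up to time $j\tau$, so that $p_j$ is $\mathcal F_j$-measurable. For $I_j\subset[s,t]$, define
$$\Psi_j:=\|x-\hat x\|^2_{I_j}-\|x-m_k\|^2_{I_j},\qquad\tilde\Psi_j:=\|x-\tilde x\|^2_{I_j}-\|x-\tilde m_k\|^2_{I_j}.$$

*Step 1: from the modes to the twins.* If $\sigma=0$, then $\Psi_j=\tilde\Psi_j$. Suppose $\sigma>0$. Given $\mathcal F_j$, these two variables are the same measurable function, bounded by $4R^2\tau$ in absolute value, of the increments on $I_j$ of $y$ and of $\tilde y$ respectively.

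By (4), those increments are Brownian with the same intensity and with drifts $z$ and $az$. Their Kullback–Leibler divergence is $(1-a)^2\|z\|^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $(1-a)H\sqrt\tau/(2\sigma)$. The choice of $a$ gives
$$\mathbb E\Psi_j\le\mathbb E\tilde\Psi_j+\varepsilon\tau/4.$$

*Step 2: from the twins to the monitoring variables.* For any $x,g,m,c$ in a Hilbert space,
$$\begin{aligned}\|x-g\|^2-\|x-m\|^2&=2\langle g-m,g-c\rangle+\|x-c\|^2-\|x-c+g-m\|^2\\&\le2\langle g-m,g-c\rangle+\|x-c\|^2.\end{aligned} \tag{12}$$
We apply (12) with $g=\tilde x$, $m=\tilde m_k$ and $c=\bar c_j$. On $I_j$, the twins and $\tilde x$ depend only on $\mathcal F_j$ and on the increments of $\tilde B$. They are therefore independent of $\hat c_j$, and
$$\mathbb E\big[2\langle\tilde x-\tilde m_k,\tilde x-\bar c_j\rangle\big]=\mathbb E\big[2\langle\tilde x-\tilde m_k,\tilde x-\hat c_j\rangle\big]=\mathbb E\big[p_j^\top\eta_j-\eta_{j,k}\big].$$
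With (6) and Step 1, we obtain
$$\mathbb E\Psi_j\le\mathbb E\big[p_j^\top\eta_j-\eta_{j,k}\big]+(\rho^2+3\varepsilon/4)\tau. \tag{13}$$

*Step 3: the weights.* Hoeffding's lemma gives $\log\sum_lp_{j,l}e^{-\lambda\eta_{j,l}}\le-\lambda p_j^\top\eta_j+\lambda^2G_j^2/2$. Since $\log(1-\lambda^2)\ge-2\lambda^2$, the update (9) yields
$$\log p_{j+1,k}-\log p_{j,k}\ge\lambda\,(p_j^\top\eta_j-\eta_{j,k})-\lambda^2(2+G_j^2/2).$$
We sum over the $J$ windows contained in $[s,t]$ and use $\lambda^2/N\le p_{j,k}\le1$. By the choice of $\lambda$,
$$\sum_j\mathbb E\big[p_j^\top\eta_j-\eta_{j,k}\big]\le\lambda^{-1}\log(N/\lambda^2)+J\varepsilon\tau/4.$$
The two incomplete windows contribute at most $8R^2\tau$. Together with (13), this proves (11) with $C_\varepsilon:=\lambda^{-1}+\big(\lambda^{-1}\log\lambda^{-2}+8R^2\tau\big)/\log2$. ∎

Adding (11) over consecutive intervals shows that the scheme also competes with any fixed switching schedule, at a cost of $C_\varepsilon\log N$ per switch. The schedule may be chosen with knowledge of the trajectory, for instance a fast mode during transients and a slow one afterwards.

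**Remark 1.** One can select a single mode, as in [1], by drawing it from $p_j$ on each window and using $\eta_{j,k}:=\|\tilde m_k\|^2-2\langle\tilde m_k,\hat c_j\rangle$. In Step 2, the term $\|x-\bar c_j\|^2$ is then replaced by $2|\langle\tilde x-\tilde m_k,x-\bar c_j\rangle|\le4R\sqrt{\tau r}$. After adjusting $\varepsilon$, (11) holds with $4R\rho$ in place of $\rho^2$.

### B. Optimality

The constant $\rho^2$ cannot be improved by any estimator.

**Theorem 2.** *Suppose Assumption 1 holds and let $\sigma\ge0$. For all $T>0$, $N\ge2$ and $\varepsilon>0$,*
$$\Big(1-\frac1N\Big)\rho^2T\ \le\ \mathcal R_T(N)\ \le\ (\rho^2+\varepsilon)T+C_\varepsilon\log N. \tag{14}$$
*In particular, $\mathcal R_T(N_T)/T\to\rho^2$ whenever $N_T\to\infty$ and $\log N_T=o(T)$. Moreover, the following are equivalent.*

*(i) $\rho=0$.*

*(ii) $\mathcal R_T(N)=o(T)$ for some $N\ge2$, or equivalently for every $N\ge2$.*

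*(iii) Any two trajectories $(x,u,z)$ and $(x',u,z)$ on $[0,\infty)$ satisfy $T^{-1}\|x-x'\|^2_{[0,T]}\to0$.*

**Proof:** The upper bound is Theorem 1. For the lower bound, fix a nonempty set $\mathcal A=\mathcal A_T(u,z)$, which is compact in $L^2$. Let $\pi$ be a probability measure on $\mathcal A$ of maximal variance $V$, and let $c$ be its mean. For $x\in\mathcal A$ and $\theta\in(0,1)$, the measure $(1-\theta)\pi+\theta\delta_x$ has variance
$$(1-\theta)V+\theta(1-\theta)\|x-c\|^2\le V.$$
Letting $\theta\to0$ gives $\|x-c\|^2\le V$. Thus $V$ is at least the squared radius of $\mathcal A$.

The empirical variance of $N$ independent samples from $\pi$ has expectation $(1-1/N)V$. Hence there are $x^1,\dots,x^N\in\mathcal A$ such that
$$\frac1N\sum_k\|x^k-g\|^2\ge(1-1/N)V\qquad\text{for all }g\in L^2.$$
Take the modes $m_k(t):=x^k(t)$, which are copies of the plant with null gain. Any estimator has the same law along these $N$ trajectories. Along one of them, its expected squared error is therefore at least $(1-1/N)V$, while one mode has zero error. Taking the supremum over $(u,z)$ gives $\mathcal R_T(N)\ge(1-1/N)r_T\ge(1-1/N)\rho^2T$.

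The equivalence of (i) and (ii) follows from (14). Item (i) implies (iii) because $\|x-x'\|^2_{[0,T]}\le4r_T$.

Suppose now that $\rho>0$. The radius of a set is at most its diameter. For each $T$, there are thus two trajectories with the same $(u,z)$ and $\|x-x'\|^2_{[0,T]}\ge3\rho^2T/4$. Let $s$ minimize
$$D(t):=\|x-x'\|^2_{[0,t]}-\rho^2t/2$$
on $[0,T]$. Since $D(s)\le0$, $D(T)\ge\rho^2T/4$ and $\dot D\le4R^2$, we have $T-s\ge\rho^2T/(16R^2)$. After a shift by $s$, the pair satisfies $\|x-x'\|^2_{[0,t]}\ge\rho^2t/2$ for all $t\le T-s$.

Let $T\to\infty$. Compactness and a diagonal argument give a pair of trajectories on $[0,\infty)$, with the same $(u,z)$, that satisfies this inequality for all $t$. Hence (iii) fails. ∎

Condition (iii) concerns only the deterministic part of the plant. It does not require any observer to have a small error.

### C. Comparison with the optimal filter

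Let the trajectory now be random, stationary and independent of $B$. Let $e^\star(t)$ be the mean-square error of the conditional expectation of $x(t)$ given $u$ and $y$ on $[0,t]$. This optimal filter requires the law of the trajectory. By stationarity, $e^\star(t)$ decreases to a limit $e^\star$, which no causal estimator can improve.

**Corollary 1.** *Suppose Assumption 1 holds. There is an estimator, depending only on the plant and $\sigma$, such that for every stationary law of the trajectory,*
$$\limsup_{T\to\infty}T^{-1}\,\mathbb E\|x-\hat x\|^2_{[0,T]}\le e^\star+\rho^2.$$

**Proof:** Consider the modes that apply a continuous $\mathcal B$-valued function to finitely many increments of $(\int u,y)$ at rational lags from the current time. They return $0$ until these increments are available. Restricting the functions to countable dense families gives a sequence of modes. Each has an eventually constant mean-square error. By martingale convergence and density, the infimum of these constants is $e^\star$.

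Let $\hat x^{(i)}$ be the scheme built on the first $i+1$ modes with $\varepsilon=1/i$, and let $K_i$ be its additive constant in (11). Take $0=t_1<t_2<\cdots$ tending to infinity, with $t_i\ge i(K_1+\dots+K_i)$ for $i\ge2$. Use $\hat x^{(i)}$ on $[t_i,t_{i+1})$. Summing (11) over these intervals shows that the regret on $[0,T]$ against any fixed mode is at most $\rho^2T+o(T)$, uniformly in the trajectory. It remains to integrate over the trajectory and take the infimum over the modes. ∎

This estimator uses a number of modes that grows with time.

### D. Colored and non-Gaussian noise

The value $\rho^2$ is not specific to white noise. Suppose that the measured signal is
$$z+\nu,\qquad\nu(t)=\sum_{i\in\mathbb Z}\varpi(t-i\Delta)\,\vartheta_i,$$
where $\Delta>0$ and the kernel $\varpi$ are known, $\varpi$ is bounded, measurable and supported in $[0,\theta]$, and the $\vartheta_i$ are bounded i.i.d. vectors of known law. Linear interpolation of independent samples has this form. Suppose also that the modes are
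$$\dot\zeta_k=f_k(\zeta_k,u)+L_k(z+\nu),\qquad m_k=h_k(\zeta_k)\in\mathcal B,$$
with $f_k,h_k$ continuous and globally Lipschitz in $\zeta_k$, uniformly in $u$. No stability is required.

**Theorem 3.** *In this setting, under Assumption 1, for every $\varepsilon>0$ there is a finite-dimensional hybrid multi-observer that satisfies (11). The constant $C_\varepsilon$ now also depends on the noise law and on a common bound for the $|L_k|$ and the Lipschitz constants. The lower bound in (14) remains valid.*

The proof is given in Appendix A.

## VII. Convergence rates

When $\rho=0$, we ask how fast the regret per unit time vanishes. Consider the normal form
$$\dot x=Ax+Gd,\qquad d=\varphi(x,u)+v,\quad|v|\le\bar v,\qquad z=Cx, \tag{15}$$
where $Ax=(x_2,\dots,x_n,0)$, $G=(0,\dots,0,1)^\top$, $Cx=x_1$ and $\bar v>0$. Here neither twins nor polynomials are needed.

Choose $L_0$ such that all eigenvalues of $F_0:=A+L_0C$ equal $+1$. For $\ell\ge1$, set $D_\ell:=\operatorname{diag}(1,\ell,\dots,\ell^{n-1})$, $L:=\ell D_\ell L_0$ and $F:=A+LC$. Define
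$$g_0:=\int_0^\infty|e^{-Ft}|\,dt,\qquad g_L:=\int_0^\infty|e^{-Ft}L|\,dt,\qquad g_G:=\int_0^\infty|e^{-Ft}G|\,dt,$$
and set $\lambda^{-1}:=32R^2g_0+4\sigma^2g_L^2$ and $\mu:=4g_G^2$. The supervisor starts from $\xi_k(0)=0$, $\eta_k(0)=0$ and is given by
$$\begin{aligned}
&\hat x=\sum_kp_km_k,\qquad p_k=\frac{e^{-\lambda\eta_k}}{\sum_le^{-\lambda\eta_l}},\qquad\delta_k=m_k-\hat x,\\
&\dot\xi_k=-F^\top\xi_k+\delta_k,\qquad d\eta_k=(2\delta_k^\top\hat x+\pi_k)\,dt-2\xi_k^\top L\,dy,\\
&\pi_k=16\lambda R^2|\xi_k||\delta_k|+2\lambda\sigma^2|L^\top\xi_k|^2+\mu^{-1}|G^\top\xi_k|^2.
\end{aligned} \tag{16}$$
The filter $\xi_k$ is the adjoint of a high-gain observer that runs backward in time. It evaluates each estimate against later measurements, whose noise is independent of that estimate.

**Theorem 4.** *Consider (15) under Assumption 1, with $\sigma>0$. Suppose that some trajectory on $[0,\infty)$ with $v=0$ stays at a positive distance from the complement of $\mathcal X$. There are constants $\underline c,\overline c>0$, depending only on the plant, such that for all $N\ge2$ and $T\ge T_0(N,\sigma)$,*
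$$\underline c\,T^{1-1/n}(\sigma^2\log N)^{1/n}\le\mathcal R_T(N)\le\overline c\,T^{1-1/n}(\sigma^2\log N)^{1/n}.$$
*The upper bound is attained by (16) with $\ell=\big(T/(\sigma^2\log N)\big)^{1/(2n)}$.*

The proof is given in Appendix B. No such rate holds in general, even when the output map is analytic and invertible.

**Proposition 2.** *Let $\dot x=v$, $z=\tan x$, $\mathcal X=\mathcal V=[-1,1]$ and $\sigma>0$. Then $\rho=0$, but $\mathcal R_T(2)\ge T^{1-o(1)}$ along a sequence of horizons $T\to\infty$.*

The proof is given in Appendix C.

## VIII. Case studies

### A. Output error versus state error

Take the double integrator with $v=0$ and $\sigma=1$, and a Luenberger observer with positive gains $(l_1,l_2)$. The Lyapunov equation gives the stationary error variances $(l_1^2+l_2)/(2l_1)$ for $x_1$ and $l_2^2/(2l_1)$ for $x_2$.

For the gains $(3\alpha,1)$, the output and state errors are both $3\alpha/2+O(1/\alpha)$. For the gains $(\alpha,\alpha^2)$, they are $\alpha$ and $\alpha+\alpha^3/2$. A criterion based on the output error alone prefers the second observer. Its state error is larger by a factor of about $\alpha^2/3$, which is unbounded.

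### B. Plants with zero ambiguity radius

Suppose $\mathcal V=\mathcal W=\{0\}$ and the plant has a globally convergent observer. Its estimate converges to all trajectories that share $(u,z)$, so $\rho=0$ by Theorem 2. This covers the two plants simulated in [1], restricted to compact sets, when their measurement noise is modeled as white or as in Section VI-D.

The Van der Pol oscillator with a bounded unknown forcing has the form (15). On a compact neighborhood of its limit cycle, its minimax regret is of order $\sigma\sqrt{T\log N}$.

Unstable zero dynamics are allowed. For $\dot x_1=x_2+v$, $\dot x_2=x_2+x_1^3$ and $z=x_1$, two trajectories with the same output differ by a multiple of $e^t$. Since both are bounded on $[0,\infty)$, they coincide, and $\rho=0$.

### C. Unmodeled measurement error

Let $\dot x=-x+v$, $z=x+w$, $\mathcal X=\mathcal V=[-1,1]$ and $\mathcal W=[-\bar w,\bar w]$ with $\bar w\le1$. The center $c=z$ gives $\rho\le\bar w$. The constant trajectories $x=\pm\bar w$ with $z=0$ give $\rho\ge\bar w$. An arbitrary measurement error of amplitude $\bar w$ therefore costs exactly $\bar w^2$ per unit time for large banks. White noise of any intensity adds nothing to this cost.

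## IX. Conclusion

Under Assumption 1, the long-run price of supervising a large bank of observers without measuring the state is the squared ambiguity radius of the plant. A hybrid multi-observer approaches this value, and the price is zero exactly when indistinguishable trajectories converge to each other in the mean. It remains open to determine the corresponding value when the input is a feedback of the noisy output, to treat unbounded trajectories, and to find explicit designs beyond the normal form.

## Appendix

### A. Proof of Theorem 3

The lower bound in Theorem 2 does not use the law of the noise. Its modes are Lipschitz functions of time, so they have the required form with $\dot\zeta_k=1$.

For the upper bound, take a multiple $\tau>\theta$ of $\Delta$ such that $r_{\tau-\theta}+R^2\theta<r:=(\rho^2+\varepsilon/2)\tau$. On $I_j$, write $\nu=\nu_j^-+\nu_j^+$, where $\nu_j^-$ collects the terms with $i\Delta<j\tau$. Let $\mathcal F_j$ be generated by these $\vartheta_i$ and by the randomization used in the earlier windows. Then $\nu_j^-$ is $\mathcal F_j$-measurable, is bounded by a constant $\bar\nu$, and vanishes after the first $\theta$ time units of the window. The signal $\nu_j^+$ is independent of $\mathcal F_j$, and its law does not depend on $j$.

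Let $\mathcal T'$ be the set of triples $(x,u,z+\nu^-)$ with $(x,u,z)\in\mathcal T_\tau$, $|\nu^-|\le\bar\nu$, and $\nu^-=0$ on $(\theta,\tau]$. This set is compact. Its fibers over the last two components $(u,s)$ have squared radius at most $r_{\tau-\theta}+R^2\theta$.

Weak convergence of the bounded signals $s$ implies uniform convergence of their primitives. By Gronwall's lemma, the responses of the modes to $s+\nu^+$ then converge uniformly on the window. This convergence is uniform in $u$, $\nu^+$ and the initial state of the mode.

Fix $\varepsilon'>0$ and shrink the open sets in the proof of Lemma 1 accordingly. We obtain a finite partition of unity $(\chi_i)$, $\mathcal B$-valued centers $c_i$ and signals $s_i$ with two properties. Whenever $(x,u,s)\in\mathcal T'$ and $\chi_i(u,s)>0$:

- $\|x-c_i\|^2<r$;
- the responses of each mode to $s+\nu^+$ and to $s_i+\nu^+$ differ by at most $\varepsilon'$.

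Take polynomials with $\sum_i|P_i-\chi_i|\le\varepsilon'$, and let $\hat P_i$ be given by Lemma 2 for the coefficients of $\nu_j^+$.

For each $i$, run twins $\tilde m_{k,i}$ that are reset to the modes at time $j\tau$ and driven by $u$ and by $s_i$ plus an independent copy of $\nu_j^+$. With $\tilde x_i:=\sum_kp_{j,k}\tilde m_{k,i}$, use (8) and (9) with
$$\eta_{j,k}:=2\sum_i\hat P_i(u,z+\nu)\,\langle\tilde m_{k,i},\tilde x_i-c_i\rangle.$$
Given $\mathcal F_j$, the twins are independent of the factors $\hat P_i$. These factors have conditional means $P_i(u,s)$, where $s=z+\nu_j^-$. Therefore
$$\mathbb E[p_j^\top\eta_j-\eta_{j,k}\mid\mathcal F_j]=\sum_i\chi_i(u,s)\,\mathbb E\big[2\langle\hat x-m_k,\hat x-c_i\rangle\mid\mathcal F_j\big]+O(\varepsilon'),$$
where the implied constant depends only on $R$ and $\tau$. By (12), the sum is at least $\mathbb E[\Psi_j\mid\mathcal F_j]-r$. This gives (13) for small $\varepsilon'$. The $\eta_{j,k}$ are uniformly bounded, so Step 3 of the proof of Theorem 1 applies. ∎

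### B. Proof of Theorem 4

*Upper bound.* Since $|\delta_k|\le2R$, we have $|\xi_k|\le2Rg_0$. The locally Lipschitz system (16) thus has a global solution, and the stochastic integrals below are martingales. Let $S_k:=2\xi_k^\top x-\eta_k$. Using $A-F=-LC$, we obtain
$$dS_k=\big(2\delta_k^\top(x-\hat x)+2\xi_k^\top Gd-\pi_k\big)\,dt+2\sigma\xi_k^\top L\,dB. \tag{17}$$
Let $\Lambda:=\lambda^{-1}\log\sum_ke^{\lambda S_k}$ and $q_k:=e^{\lambda(S_k-\Lambda)}$. The Hessian of $\Lambda$ with respect to $S$ is at most $\lambda\operatorname{diag}(q)$. By Itô's formula, the drift of $\Lambda$ is at most
$$\sum_kq_k\big(2\delta_k^\top(x-\hat x)+2\xi_k^\top Gd-\pi_k+2\lambda\sigma^2|L^\top\xi_k|^2\big).$$

Set $\theta_k:=2\lambda\xi_k^\top x$, so that $|\theta_k|\le4\lambda R^2g_0\le1/8$. The vector $(q_ke^{-\theta_k})_k$ is proportional to $p$, and $\sum_kp_k\delta_k=0$. Hence $\sum_kq_k\delta_k=\sum_kq_k(1-e^{-\theta_k})\delta_k$. As $|1-e^{-\theta_k}|\le4\lambda R|\xi_k|$, we get
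$$2\sum_kq_k\delta_k^\top(x-\hat x)\le16\lambda R^2\sum_kq_k|\xi_k||\delta_k|.$$
Moreover, $2|\xi_k^\top Gd|\le\mu^{-1}|G^\top\xi_k|^2+\mu|d|^2$. By the definition of $\pi_k$, the drift of $\Lambda$ is at most $\mu|d|^2$. Thus
$$\mathbb ES_k(T)\le\mathbb E\Lambda(T)\le\lambda^{-1}\log N+\mu\|d\|^2.$$

Young's convolution inequality gives
$$\int_0^T\big(\pi_k+\mu^{-1}|G^\top\xi_k|^2\big)dt\le\big(16\lambda R^2g_0+2\lambda\sigma^2g_L^2+2\mu^{-1}g_G^2\big)\|\delta_k\|^2=\|\delta_k\|^2.$$
Since $|x-\hat x|^2-|x-m_k|^2=2\delta_k^\top(x-\hat x)-|\delta_k|^2$, integrating (17) yields
$$\mathbb E\|x-\hat x\|^2-\mathbb E\|x-m_k\|^2\le\mathbb ES_k(T)+\mu\|d\|^2\le\lambda^{-1}\log N+2\mu\|d\|^2.$$

Finally, $F=\ell D_\ell F_0D_\ell^{-1}$, so $g_0=O(\ell^{n-2})$, $g_L=O(\ell^{n-1})$ and $g_G=O(\ell^{-1})$. Since $d$ is bounded, the regret is at most a constant times
$$(R^2\ell^{n-2}+\sigma^2\ell^{2n-2})\log N+T\ell^{-2}.$$
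The stated value of $\ell$ gives the result as soon as $\ell\ge1$ and $\sigma^2\ell^n\ge R^2$.

*Lower bound.* Let $x^0$ be the interior trajectory and $u$ its input. Now define $\alpha$ and $\ell$ by $\alpha^2T=\sigma^2\log N$ and $\alpha(2\ell)^n=\bar v/2$. Then $\ell\to\infty$ with $T$. For large $T$, there are distinct multiples $\omega_1,\dots,\omega_N$ of $2\pi/T$ in $[\ell,2\ell]$. Set
$$\psi_k(t):=\alpha\sin\omega_kt,\qquad x^k:=x^0+\big(\psi_k,\dot\psi_k,\dots,\psi_k^{(n-1)}\big).$$
Then $|x^k-x^0|=O(1/\ell)$, and $x^k$ solves (15) with $v=\psi_k^{(n)}+\varphi(x^0,u)-\varphi(x^k,u)$. For large $T$, we thus have $x^k\in\mathcal X$ and $|v|\le\bar v$. Take $m_k:=x^k$.

The functions $\psi_k^{(n-1)}$ are orthogonal on $[0,T]$, with squared norms at least $Q:=\frac12\ell^{2n-2}\sigma^2\log N$. For any estimator, the events $E_k:=\{\|\hat x-x^k\|^2<Q/2\}$ are therefore disjoint.

Let $\mathbb P_k$ be the law of the data along $x^k$. Some $k\ge1$ satisfies $\mathbb P_0(E_k)\le1/N$. By the Cameron–Martin formula,
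$$\mathbb E_0\big[(d\mathbb P_k/d\mathbb P_0)^2\big]=e^{\|\psi_k\|^2/\sigma^2}=N^{1/2}.$$
The Cauchy–Schwarz inequality gives $\mathbb P_k(E_k)\le N^{-1/4}$. The regret along $x^k$ is thus at least $(1-2^{-1/4})Q/2$, which has the stated order. ∎

### C. Proof of Proposition 2

The output determines the state, so $\rho=0$. Let $\psi(t):=\min\{t,1-t\}$ on $[0,1]$. Any sequence $\theta_j\in[-1,1]$ defines a trajectory through $z(t)=\theta_j\psi(t-j)$ on $[j,j+1]$. The integral of $x$ over this interval is $\Phi(\theta_j)$, where
$$\Phi(\theta):=\int_0^1\arctan(\theta\psi(t))\,dt=\sum_{i\ge0}\frac{(-1)^i(\theta/2)^{2i+1}}{(2i+1)(2i+2)}.$$

Let $\epsilon_K$ be the uniform distance on $[-1,1]$ from $\Phi$ to the polynomials of degree at most $K$. By Bernstein's theorem [21, Ch. 7], $\epsilon_K^{1/K}\to0$ only if $\Phi$ extends to an entire function. The series has radius of convergence $2$. Hence there is $c>0$ such that $\epsilon_K\ge c^K$ for infinitely many $K$, and we consider only those $K$.

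By Hahn–Banach duality, as in [16], [17], there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same moments up to order $K$ and with $\int\Phi\,d\pi_1-\int\Phi\,d\pi_0=2\epsilon_K$. Under $\mathbb P_i$, draw the $\theta_j$ independently from $\pi_i$. Let $T:=\lfloor(K!)^{1/4}\rfloor$ and $s:=\|\psi\|/\sigma$.

On one interval, the likelihood ratio of $\theta$ with respect to $0$ is $\sum_l(\theta s)^l\mathrm{He}_l(Z)/l!$. Here $Z$ is standard Gaussian, and the Hermite polynomials $\mathrm{He}_l$ are orthogonal with squared norms $l!$. The two mixed likelihood ratios are therefore at squared $L^2$ distance at most $4\sum_{l>K}s^{2l}/l!$. Consequently, the total variation distance $\delta$ between the two laws of $y$ on $[0,T]$ satisfies
$$\delta\le T\,c_1^K/\sqrt{K!}=o(\epsilon_K^2)$$
for a constant $c_1$.

Take the modes $m_i(t):=\mathbb E_i[x(t)\mid y\text{ on }[0,t]]$ for $i=0,1$. We may assume $|\hat x|\le1$. The regret against $m_i$, averaged under $\mathbb P_i$, equals $\mathbb E_i\|\hat x-m_i\|^2$. Moreover,
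$$\mathbb E_0\|\hat x-m_0\|^2+\mathbb E_1\|\hat x-m_1\|^2\ge\tfrac12\mathbb E_0\|m_1-m_0\|^2-4T\delta.$$
We also have
$$\mathbb E_0\int_0^T(m_1-m_0)\,dt\ge\mathbb E_1\int_0^Tx\,dt-\mathbb E_0\int_0^Tx\,dt-2T\delta=2T(\epsilon_K-\delta).$$
By the Cauchy–Schwarz inequality, for large $K$,
$$\mathcal R_T(2)\ge T(\epsilon_K-\delta)^2-2T\delta\ge Tc^{2K}/2.$$
Since $\log T\sim(K/4)\log K$, the right-hand side is $T^{1-o(1)}$. ∎

## References

[1] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and V. Andrieu, "Hybrid multi-observer for improving estimation performance," arXiv:2303.06936.

[2] P. Bernard, V. Andrieu, and D. Astolfi, "Observer design for continuous-time dynamical systems," *Annual Reviews in Control*, vol. 53, 2022.

[3] D. T. Magill, "Optimal adaptive estimation of sampled stochastic processes," *IEEE Trans. Automatic Control*, vol. 10, 1965.

[4] M. S. Chong, D. Nešić, R. Postoyan, and L. Kuhlmann, "Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework," *IEEE Trans. Automatic Control*, vol. 60, 2015.

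[5] E. Adjakossa, Y. Goude, and O. Wintenberger, "Kalman recursions aggregated online," arXiv:2002.12173.

[6] A. Tsiamis and G. Pappas, "Online learning of the Kalman filter with logarithmic regret," arXiv:2002.05141.

[7] L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, "Online learning of Kalman filtering: from output to state estimation," arXiv:2603.27159.

[8] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," *Proc. Second Berkeley Symposium*, 1951.

[9] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, "Universal filtering via prediction," *IEEE Trans. Information Theory*, vol. 53, 2007.

[10] T. Moon and T. Weissman, "Universal FIR MMSE filtering," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[11] A. Rustichini, "Minimizing regret: the general case," *Games and Economic Behavior*, vol. 29, 1999.

[12] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

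[13] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra and its Applications*, vol. 50, 1983.

[14] T. Pang, H. Zheng, Y. Quan, and H. Ji, "Recorrupted-to-recorrupted: unsupervised deep learning for image denoising," *CVPR*, 2021.

[15] N. L. Oliveira, J. Lei, and R. J. Tibshirani, "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," arXiv:2111.09447.

[16] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

[17] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, vol. 39, 2011.

[18] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

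[20] O. Wintenberger, "Optimal learning with Bernstein online aggregation," *Machine Learning*, vol. 106, 2017.

[21] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
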